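# OMP AND CONTINUOUS DICTIONARIES: A LOCAL TEST FOR PRODUCT KERNELS AND SHARP SEPARATION FOR THE LAPLACE KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elvira, Gribonval, Soussen and Herzet showed that noiseless recovery of $k$ atoms of the $D$-dimensional Laplace dictionary by orthogonal matching pursuit (OMP) can be decided on a grid of up to $k^D$ points. At unit decay rate, they deduced that coordinate gaps larger than $\log(2k-1)$ ensure recovery. For $D\ge2$, we prove that only the grid points within an explicit sup-norm distance $r_D=\log D+O(1)$ of the support need to be tested, and that this radius is optimal. With a kernel-dependent radius, the result extends to tensor powers of integrable completely monotone kernels. In the Laplace dictionary, $r_D$ is the exact gap threshold for unrestricted $k$, and $\log(k-1)$ is the exact one for $k\ge4$ and unrestricted $D$. We also give a grid-free sufficient condition, with optimal constant, for all kernels whose negative logarithm is a distance.

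**Index Terms**— Orthogonal matching pursuit, continuous dictionaries, exact recovery condition, minimum separation.

## 1. INTRODUCTION

Sparse representation seeks to explain an element $\mathbf y$ of a real Hilbert space by a few atoms of a dictionary. When the atoms depend continuously on a parameter in $\mathbb R^D$, the model is

$$\mathbf y=\sum_{\ell=1}^k c_\ell\,\mathbf a(\theta_\ell),\tag{1}$$

and the task is to find the support $\mathcal S=\{\theta_1,\dots,\theta_k\}$. At each iteration, OMP [3] selects a maximizer of $|\langle\mathbf a(\theta),\mathbf r\rangle|$, where the residual $\mathbf r$ is the component of $\mathbf y$ orthogonal to the atoms already selected. It stops when $\mathbf r=0$.

Write $\kappa(\theta,\theta')=\langle\mathbf a(\theta),\mathbf a(\theta')\rangle$, $G_{ij}=\kappa(\theta_i,\theta_j)$ and $\mathbf g_\theta[i]=\kappa(\theta,\theta_i)$. Success in $k$ steps is governed by Tropp's exact recovery condition [4]:

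$$\Lambda_{\mathcal S}(\theta)\triangleq\|\mathbf G^{-1}\mathbf g_\theta\|_1<1\qquad\forall\theta\notin\mathcal S.\tag{2}$$

This involves a continuum of parameters. For the Laplace kernel $e^{-\lambda\|\theta-\theta'\|_1}$, the main theorem of Elvira *et al.* [1, Th. 3] reduces it to a finite test:

$$\Lambda_{\mathcal S}(\theta)<1\qquad\forall\theta\in\Gamma(\mathcal S)\setminus\mathcal S,\qquad \Gamma(\mathcal S)\triangleq\mathcal S_1\times\dots\times\mathcal S_D,\tag{3}$$

where $\mathcal S_d$ is the set of $d$th coordinates of the points of $\mathcal S$. Let $\Delta$ be the smallest gap between two distinct elements of the same $\mathcal S_d$. A coherence argument then gives the sufficient condition [1, Th. 2]

$$\lambda\Delta>\log(2k-1).\tag{4}$$

The closest later work is [2], by the same authors, on kernels $\varphi(\|\theta-\theta'\|_p^p)$ with $\varphi$ completely monotone and $0<p\le1$. It proves recovery of every support when $D=1$. When $D\ge2$, it obtains the test (3) and termination within $k^D$ iterations under an "axis admissibility" hypothesis. For the generalized Laplace kernels $e^{-\lambda\|\theta-\theta'\|_p^p}$, it verifies this hypothesis and derives a coherence-based separation condition.

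The non-strict form of (2) also arises in kernel methods [7], where its failure for the multivariate Laplace kernel is known [8]. For Fourier atoms, convex methods succeed under a sup-norm separation independent of $k$ [5], and plain OMP has approximate localization guarantees [6].

These results have three limitations. The test (3) includes grid points arbitrarily far from the support. Condition (4) deteriorates as $k$ grows. It also excludes supports in which two remote points happen to have nearly equal first coordinates.

We address all three. Our main result, Th. 2, restricts (3) to a neighborhood of the support with optimal radius, for tensor powers of integrable completely monotone kernels. Th. 3 gives a sufficient condition on $\mathbf G$ alone, which covers every kernel in the above family of [2] without axis admissibility. Th. 1 gives the resulting separation thresholds for the Laplace kernel.

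Section 2 describes the setting. Section 3 states the results, and Section 4 gives the extremal configurations. Proofs are in App. A.

## 2. CONTINUOUS DICTIONARIES AND SUPPORT RECOVERY

### 2.1. Continuous dictionaries

As in [1], the atoms have unit norm and depend continuously on $\theta\in\mathbb R^D$, and each function $\kappa(\cdot,\theta)$ vanishes at infinity. The maximizers required by OMP therefore exist.

A *profile* is a function

$$\varphi(t)=\int_{(0,\infty)}e^{-ut}\,d\pi(u),\qquad t\ge0,\tag{5}$$

where $\pi$ is a probability measure. By Bernstein's theorem, profiles are the completely monotone functions on $[0,\infty)$ with $\varphi(0)=1$ and $\varphi(\infty)=0$. Examples are $e^{-\lambda t^p}$ for $0<p\le1$ and $(1+t)^{-s}$ for $s>0$. A *product dictionary* has kernel

$$\kappa(\theta,\theta')=\prod_{d=1}^D\varphi\big(|\theta[d]-\theta'[d]|\big).\tag{6}$$

This class contains the generalized Laplace dictionaries. Its Gram matrices are positive definite. For $D=1$ they are mixtures of positive definite Laplace matrices, and in general they are principal submatrices of Kronecker products of these mixtures.

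A dictionary is *metric* if $-\log\kappa$ is a distance, that is, $0<\kappa<1$ off the diagonal and

$$\kappa(x,z)\ge\kappa(x,y)\,\kappa(y,z)\qquad\forall x,y,z.\tag{7}$$

Profiles are log-convex by Hölder's inequality. Thus $-\log\varphi$ is increasing, concave and zero at the origin, so it maps distances to distances. Hence the kernels (6), the kernels $\varphi(\|\theta-\theta'\|_p^p)$ of [2] and the isotropic kernels $\varphi(\|\theta-\theta'\|_2)$ are all metric.

### 2.2. Support recovery

Let $V_{\mathcal S}$ be the span of the functions $\kappa(\cdot,\theta_\ell)$. We call $\mathcal S$ *recoverable* if $\mathbf G$ is invertible and, for every nonzero $f\in V_{\mathcal S}$, all maximizers of $|f|$ lie in $\mathcal S$. On input (1), OMP then selects only points of $\mathcal S$ and never repeats one. If all $c_\ell$ are nonzero, it returns $\mathcal S$ in exactly $k$ steps.

When $\mathbf G$ is invertible, every $f\in V_{\mathcal S}$ satisfies $f(\theta)=\sum_i(\mathbf G^{-1}\mathbf g_\theta)[i]\,f(\theta_i)$. Consequently

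$$\Lambda_{\mathcal S}(\theta)=\max\{f(\theta): f\in V_{\mathcal S},\ |f|\le1\text{ on }\mathcal S\},\tag{8}$$

and recoverability is equivalent to (2). If $\Lambda_{\mathcal S}(\theta)>1$ somewhere, the first iteration fails for an open set of coefficients, hence for some input whose coefficients are all nonzero.

We use one published result. By [2, Th. 3], when $D=1$ and $\varphi$ is a profile, OMP identifies any combination of $k$ atoms with nonzero coefficients in exactly $k$ steps. Its first iteration gives the following.

**Lemma 1** ([2]). *For $D=1$ and any profile, every finite set is recoverable.*

## 3. UNIFORM RECOVERY FOR CONTINUOUS DICTIONARIES

### 3.1. Uniform recovery of $k$-sparse supports

Consider the Laplace dictionary. Besides $\Delta$, we use the minimum pairwise distances $\sigma_1$ and $\sigma_\infty$ of the support in the $\ell_1$ and $\ell_\infty$ norms. They satisfy $\Delta\le\sigma_\infty\le\sigma_1$. Define

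$$\Delta^*(k,D)\triangleq\sup\{\lambda\Delta(\mathcal S):\ \mathcal S\subset\mathbb R^D\text{ is not recoverable},\ \operatorname{card}\mathcal S\le k\}.$$

This is the smallest number that can replace $\log(2k-1)$ in (4). Define $\sigma_1^*(k,D)$ and $\sigma_\infty^*(k,D)$ in the same way, and let

$$r_D\triangleq\operatorname{arccosh}\frac1{2^{1/D}-1}\ \le\ \log\frac{2D}{\log2}.\tag{9}$$

**Theorem 1.** *In the Laplace dictionary, let $D\ge2$, $k\ge3$ and $\bar k=\min(k,2D)$.*

*(i) $\Delta^*(k,D)\le r_D$, with equality if $k\ge3^D-1$.*

*(ii) $\Delta^*(3,D)=\log(1+\sqrt2)$. For $k\ge4$, $\Delta^*(k,D)\le\log(k-1)$, with equality if $k\le2D$.*

*(iii) $\sigma_1^*(k,D)\le2\log(k-1)$, with equality if $k\le2D$.*

*(iv) $\log(\bar k-1)\le\Delta^*(k,D)\le\sigma_\infty^*(k,D)\le\log(10\bar k)$.*

By (i), the required gap stays bounded as the number of atoms grows. By (iv), coordinate gaps can be replaced by the ordinary sup-norm separation at a bounded additive cost. In particular, $\lambda\sigma_\infty>\log(20D)$ ensures $k$-step recovery for every $k$.

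### 3.2. Uniform recovery of a given support

Fix a profile. For a finite nonempty set $T\subset\mathbb R$, let $\Lambda_T$ be the function (2) for the one-dimensional kernel. Set

$$R_D\triangleq\sup\big\{\operatorname{dist}(0,T):\ 0\notin T,\ \Lambda_T(0)\ge2^{1/D}-1\big\}\in(0,\infty],\tag{10}$$

$$\Gamma_R(\mathcal S)\triangleq\big\{\theta\in\Gamma(\mathcal S)\setminus\mathcal S:\ \min_\ell\|\theta-\theta_\ell\|_\infty\le R\big\}.\tag{11}$$

The radius $R_D$ depends only on $\varphi$ and $D$. Our main result assumes no separation.

**Theorem 2.** *Consider a product dictionary with $D\ge2$ and any finite support $\mathcal S$.*

*(a) For every nonzero $f\in V_{\mathcal S}$, all maximizers of $|f|$ lie in $\mathcal S\cup\Gamma_{R_D}(\mathcal S)$. The set $\mathcal S$ is recoverable if and only if*

$$\|\mathbf G^{-1}\mathbf g_\theta\|_1<1\qquad\forall\theta\in\Gamma_{R_D}(\mathcal S).\tag{12}$$

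*(b) The radius is optimal: for every $R<R_D$, some non-recoverable support $\mathcal S'$ has $\Gamma_R(\mathcal S')=\emptyset$.*

*(c) If $\varphi$ is integrable, then $R_D$ is finite and*

$$\varphi(R_D)\le2^{1/D}-1\le\frac{2\int_{R_D}^\infty\varphi}{\int_0^\infty\varphi}.\tag{13}$$

*For the Laplace dictionary, $R_D=r_D/\lambda$.*

If each interval of length $2R_D$ contains at most $n$ elements of each $\mathcal S_d$, then (12) has at most $kn^D$ inequalities, whereas (3) may have $k^D-k$. When $\Delta>R_D$ it has none. For a tightly clustered support, the two tests coincide. The iteration bound of [2] improves in the same way.

**Corollary 1.** *In the setting of Th. 2, cut each $\mathcal S_d$ into clusters at its gaps larger than $R_D$. If every cluster has at most $n$ elements, OMP finds the representation (1) within $\min(k^D,kn^D)$ iterations.*

The next criterion needs neither a grid nor a product structure.

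**Theorem 3.** *In any metric dictionary, a finite support is recoverable if*

$$\max_i\sum_{j\ne i}\sqrt{\kappa(\theta_i,\theta_j)}<1.\tag{14}$$

*For every $k\ge3$ and $D\ge k/2$, the Laplace dictionary has a non-recoverable support of size $k$ for which the left-hand side equals $1$.*

Condition (14) resembles the cumulative coherence condition of [4], but involves only the atoms of the support. It is also reminiscent of Leinster's result that $\mathbf G^{-1}\mathbf 1$ is positive for metric kernels whose off-diagonal entries are below $1/(k-1)$ [10, Prop. 2.4.17].

**Corollary 2.** *Let $\kappa(\theta,\theta')=\varphi(\|\theta-\theta'\|_2)$ for a profile $\varphi$. Every finite support with Euclidean separation at least $\sigma$ is recoverable if $\sum_{n\ge1}(2n+3)^D\sqrt{\varphi(n\sigma)}<1$. For $\varphi(t)=e^{-\lambda t}$ and $D\ge2$, this holds when $\lambda\sigma\ge4D$.*

## 4. NUMERICAL ILLUSTRATION

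**Tightness.** Two families of supports give all our lower bounds.

*Stars.* In the Laplace dictionary, take $k$ of the points $\pm r\mathbf e_d$, with $3\le k\le2D$, and set $\rho=e^{-\lambda r}$. Then $\Delta=r$, $\sigma_1=2r$, $\mathbf g_0=\rho\mathbf 1$, and $G_{ij}=\rho^2$ for $i\ne j$. Hence

$$\Lambda_{\mathcal S}(0)=\frac{k\rho}{1+(k-1)\rho^2}\ge1\quad\Longleftrightarrow\quad\lambda r\le\log(k-1).\tag{15}$$

Condition (14) reads $\lambda r>\log(k-1)$, so it is necessary and sufficient for stars. For $k=3$, this proves the threshold $\log2$ observed numerically in [1, Sec. 4].

*Punctured grids.* In a product dictionary with $D\ge2$, let $T\subset\mathbb R\setminus\{0\}$ be finite and nonempty, and let $\mathcal S=(T\cup\{0\})^D\setminus\{0\}$. Let $w$ be the one-dimensional vector $\mathbf G^{-1}\mathbf g_0$ of $T$. The measure $\mu=\delta_0-\sum_{t\in T}w_t\delta_t$ annihilates $\varphi(|\cdot-t|)$ for each $t\in T$. Therefore $\mu^{\otimes D}$ annihilates $V_{\mathcal S}$. It has mass $1$ at the origin, so its masses on $\mathcal S$ are the negatives of the interpolation weights of $\mathcal S$ at $0$. This gives

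$$\Lambda_{\mathcal S}(0)=\big(1+\Lambda_T(0)\big)^D-1.\tag{16}$$

For the Laplace kernel, $T=\{r\}$ has $\Lambda_T(0)=e^{-\lambda r}$, and $T=\{-r,r\}$ has $\Lambda_T(0)=1/\cosh(\lambda r)$.

In the plane, the formulas of Th. 1 compare with (4) as follows.

| $k$ | 3 | 4 | 8 | 1000 |
|---|---|---|---|---|
| $\log(2k-1)$, from [1] | 1.609 | 1.946 | 2.708 | 7.600 |
| exact threshold $\Delta^*(k,2)$ | 0.881 | 1.099 | 1.529 | 1.529 |

**Discussion.** In the Laplace examples, $\Lambda_{\mathcal S}(0)>1$ whenever $r$ is below its critical value. Th. 1 therefore remains true if only inputs with all coefficients nonzero are allowed, as in [1]. All our results concern noiseless data and exact maximization in the selection step.

## 5. CONCLUSION

For product dictionaries with an integrable profile, recovery is decided within a fixed, optimal distance of the support. For all metric dictionaries, it can be certified from the Gram matrix of the support. In the Laplace case, the optimal coordinate gap is now known for $3\le k\le2D$ and for $k\ge3^D-1$. In between, Th. 1 determines it to within an additive $\log2$, and its exact value remains open.

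## A. PROOFS

### A.1. Proof of Th. 2

**(a)** Let $\theta$ maximize $|f|$, where $f\in V_{\mathcal S}$ is nonzero. We first recall why $\theta\in\Gamma(\mathcal S)$, by the axis-by-axis argument of [2]. On the line through $\theta$ parallel to axis $d$, $f$ is a nonzero combination of the functions $\varphi(|\cdot-t|)$, $t\in\mathcal S_d$. Lem. 1 gives $\theta[d]\in\mathcal S_d$.

To localize $\theta$, we take a tensor product of annihilating measures. A related construction gives the kernel packets of [9]. Suppose that $\|\theta-\theta_\ell\|_\infty>R_D$ for all $\ell$, and set

$$T_d=\{t\in\mathcal S_d:\ |t-\theta[d]|>R_D\}.$$

Let $w^d$ be the one-dimensional interpolation weights of $T_d$ at $\theta[d]$, and let $\mu_d=\delta_{\theta[d]}-\sum_{t\in T_d}w^d_t\delta_t$. The sum is empty if $T_d=\emptyset$. The measure $\mu_d$ annihilates $\varphi(|\cdot-t|)$ for $t\in T_d$. By (10) and translation invariance, its total variation is less than $2^{1/D}$.

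Each $\theta_\ell$ has some coordinate $\theta_\ell[d]$ in $T_d$. Thus $\mu=\mu_1\otimes\dots\otimes\mu_D$ annihilates every $\kappa(\cdot,\theta_\ell)$, and $\int f\,d\mu=0$. But $\mu$ has mass $1$ at $\theta$ and total variation less than $2$. It follows that $|f(\theta)|<\|f\|_\infty$, a contradiction.

If (12) holds, (8) rules out maximizers in $\Gamma_{R_D}(\mathcal S)$, so $\mathcal S$ is recoverable. The converse follows from (2).

**(b)** Choose $T\not\ni0$ with $\operatorname{dist}(0,T)>R$ and $\Lambda_T(0)\ge2^{1/D}-1$. By (16), the associated punctured grid $\mathcal S'$ is not recoverable. The only point of $\Gamma(\mathcal S')\setminus\mathcal S'$ is the origin, whose sup-norm distance to $\mathcal S'$ exceeds $R$.

**(c)** We work in dimension one. Let $0\notin T$, $r=\operatorname{dist}(0,T)$ and $w=\mathbf G^{-1}\mathbf g_0$.

For the Laplace kernel, each $f\in V_T$ solves $f''=\lambda^2f$ on $(-r,r)$, so

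$$f(0)=\frac{f(-r)+f(r)}{2\cosh(\lambda r)}.$$

If $|f|\le1$ on $T$, then $|f|\le1$ everywhere by Lem. 1. Hence $\Lambda_T(0)\le1/\cosh(\lambda r)$ by (8), with equality for $T=\{-r,r\}$. This proves $R_D=r_D/\lambda$.

For a general profile, we first show that $w\ge0$. Apply Lem. 1 to the profile $(\varphi(t)+e^{-\varepsilon t})/2$ and the set $T\cup\{L,2L,\dots,nL\}$. Let $\varepsilon\to0$ and then $L\to\infty$. With $\mathbf H=\operatorname{diag}(\mathbf G,\mathbf I_n)$, we find that the solution of

$$(\mathbf H+\mathbf 1\mathbf 1^\top)w'=(\mathbf g_0,0)+\mathbf 1$$

satisfies $\|w'\|_1\le1$. This solution is

$$w'=(w+\tau\mathbf G^{-1}\mathbf 1,\ \tau\mathbf 1_n),\qquad\tau=\frac{1-\mathbf 1^\top w}{1+\mathbf 1^\top\mathbf G^{-1}\mathbf 1+n}.$$

Letting $n\to\infty$ gives $\|w\|_1+|1-\mathbf 1^\top w|\le1$. Thus $\|w\|_1\le\mathbf 1^\top w$, which means $w\ge0$.

Next, let $\Pi$ be the projection onto the orthogonal complement of the atoms of $T$, and put

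$$\psi(x)=\varphi(|x|)-\sum_{t\in T}w_t\varphi(|x-t|)=\langle\mathbf a(x),\Pi\mathbf a(0)\rangle.$$

For $x\notin T\cup\{0\}$, the weight of $x$ in the interpolation at $0$ from $T\cup\{x\}$ is $\psi(x)/\|\Pi\mathbf a(x)\|^2$. Such weights are nonnegative, so $\psi\ge0$. Integrating over $|x|\ge r$ yields

$$2\int_r^\infty\varphi\ \ge\ \sum_tw_t\int_{|x|\ge r}\varphi(|x-t|)\,dx\ \ge\ \Lambda_T(0)\int_0^\infty\varphi.$$

This proves that $R_D$ is finite and gives the right inequality in (13). For the left one, take $T=\{r\}$ with $r\downarrow R_D$. $\square$

### A.2. Proof of Th. 3

For $f=\sum_jc_j\kappa(\cdot,\theta_j)$, write $P=\{i:c_i>0\}$ and $N=\{l:c_l<0\}$.

**Lemma 2.** *In a metric dictionary, suppose that $|f|\le1$ on $\mathcal S$. For $i\in P$, $x\ne\theta_i$ and $h_j=\kappa(x,\theta_j)$,*

$$c_i\le\frac{1-h_if(x)}{1-h_i^2}+\sum_{l\in N}\frac{G_{il}-h_ih_l}{1-h_i^2}\,|c_l|,\qquad0\le\frac{G_{il}-h_ih_l}{1-h_i^2}\le G_{il}.\tag{17}$$

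*If moreover $f(\theta)=1$ for some $\theta\notin\mathcal S$, then, with $g_j=\kappa(\theta,\theta_j)$,*

$$1\le\sum_{i\in P}\frac{g_i}{1+g_i}+\sum_{l\in N}|c_l|E_l,\qquad E_l=\sum_{i\in P}E_{il}-g_l,\tag{18}$$

*where $E_{il}=g_i(G_{il}-g_ig_l)/(1-g_i^2)\le g_iG_{il}\le g_l$.*

*Proof.* By (7), $G_{ij}\ge h_ih_j$ and $h_j\ge h_iG_{ij}$. This gives the second part of (17) and the bounds on $E_{il}$. For the first part, use

$$\sum_j(G_{ij}-h_ih_j)c_j=f(\theta_i)-h_if(x)\le1-h_if(x)$$

and drop the terms with $j\in P\setminus\{i\}$. To obtain (18), insert (17) with $x=\theta$ into $1=\sum_jc_jg_j$. $\square$

Assume (14) and write $s_{ij}=\sqrt{G_{ij}}$. The matrix $\mathbf G$ is strictly diagonally dominant, hence invertible. If $\mathcal S$ is not recoverable, (8) and a rescaling provide $f$ and $\theta$ as in Lem. 2. In particular, $P\ne\emptyset$. We contradict (18) in three steps.

**Step 1: a bound on the coefficients.** Put

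$$m_i=\max\Big(\tfrac12,\ \max_{j\ne i}s_{ij}\Big),\qquad v_i=\frac1{2m_i(1-m_i)}.$$

If $m_j>1/2$, each $s_{ij}$ with $i\ne j$ equals $m_j$ or is at most $1-m_j$. In all cases, therefore,

$$v_j\,s_{ij}(1-s_{ij})\le\tfrac12\qquad(i\ne j).\tag{19}$$

It follows that

$$\sum_{j\ne i}G_{ij}v_j\le\sum_{j\ne i}\frac{s_{ij}}{2(1-s_{ij})}\le v_i-1.$$

Indeed, the middle sum is at most $1=v_i-1$ if $m_i=1/2$. Otherwise it is at most $\frac{m_i}{2(1-m_i)}+\frac{1-m_i}{2m_i}=v_i-1$.

With $\mathbf B=\mathbf G-\mathbf I$, we thus have $(\mathbf I-\mathbf B)v\ge\mathbf 1$ entrywise. Since $|f|\le1$ on $\mathcal S$, we also have $(\mathbf I-\mathbf B)|c|\le\mathbf 1$. The matrix $(\mathbf I-\mathbf B)^{-1}=\sum_{n\ge0}\mathbf B^n$ is nonnegative, so $|c_i|\le v_i$ for all $i$.

**Step 2: the positive atoms.** Let $u_i=\sqrt{g_i}$ and $U=\sum_{i\in P}u_i$. By (7), $s_{ij}\ge u_iu_j$, so (14) gives

$$u_i(U-u_i)+\sum_{l\in N}s_{il}<1\qquad(i\in P).\tag{20}$$

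Since $\sum_{i\in P}u_i/U=1$, we obtain

$$1-\sum_{i\in P}\frac{g_i}{1+g_i}=\sum_{i\in P}\frac{u_i\big(1-u_i(U-u_i)\big)}{U(1+u_i^2)}>\sum_{l\in N}\sum_{i\in P}\frac{u_is_{il}}{U(1+u_i^2)}.\tag{21}$$

**Step 3: the negative atoms.** Fix $l\in N$ and set $b_i=u_is_{il}$, so that $E_{il}\le b_i^2\le g_l$. By (21), it suffices to prove

$$|c_l|\Big(\sum_{i\in P}b_i^2-g_l\Big)\le\sum_{i\in P}\frac{b_i}{U(1+u_i^2)}.\tag{22}$$

If $P$ is a singleton, the left side is nonpositive. Otherwise, set $\alpha_i=u_i/U\in(0,1)$ and $z_i=v_ls_{il}(1-s_{il})$. By (19), $z_i\le1/2$. By (20), $u_iU(1-\alpha_i)\le1-s_{il}$, whence

$$|c_l|Ub_i\le\frac{z_i}{1-\alpha_i},\qquad1+u_i^2\le\frac1{1-\alpha_i}.\tag{23}$$

Call $i\in P$ *exceptional* if $z_i>(1-\alpha_i)^2$. For every other index, (23) gives

$$|c_l|b_i^2\le\frac{b_i}{U(1+u_i^2)}.\tag{24}$$

There are at most two exceptional indices. For any three indices, $\sum(1-\alpha_i)^2\ge\frac13(3-\sum\alpha_i)^2\ge\frac43$, so it is enough to check that $\sum z_i\le\frac43$.

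- If $m_l=1/2$, let $t=\sum s_{il}\le1$. Then $\sum z_i\le2(t-t^2/3)\le4/3$.
- If $m_l>1/2$ and none of the three $s_{il}$ equals $m_l$, then $\sum z_i\le v_l(1-m_l)\le1$.
- If $m_l>1/2$ and one of them equals $m_l$, the other two sum to some $t\le1-m_l$. Then $\sum z_i\le\frac12+v_l(t-t^2/2)\le\frac{3m_l+1}{4m_l}\le\frac54$.

Choose a pair $\{i,i'\}\subset P$ containing all exceptional indices, labeled so that $\alpha_i\le1/2$. By (23), $b=\min(b_i,b_{i'})$ satisfies $|c_l|Ub\le1$. Therefore

$$|c_l|(b_i^2+b_{i'}^2-g_l)\le|c_l|b^2\le\frac bU\le\frac{b_i}{U(1+u_i^2)}+\frac{b_{i'}}{U(1+u_{i'}^2)}.$$

Adding (24) for the remaining indices proves (22), and hence recoverability. The last assertion of Th. 3 follows from (15) with $\lambda r=\log(k-1)$. $\square$

### A.3. Proof of Th. 1

We rescale so that $\lambda=1$.

**(i)** If $\Delta>r_D$, then $\Gamma_{r_D}(\mathcal S)$ is empty and Th. 2 applies. Conversely, (16) with $T=\{-r_D,r_D\}$ gives a non-recoverable support with $3^D-1$ points and gap $r_D$.

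**(ii)** For $4\le k\le2D$, the lower bound comes from (15). For $k=3$, use (16) in a coordinate plane with $T=\{\log(1+\sqrt2)\}$.

For the upper bound, put $q=k-1$. Let $\rho=1/q$ if $k\ge4$, and $\rho=\sqrt2-1$ if $k=3$. In both cases $\rho/(1+\rho)\le1/k$. Suppose that $e^{-\Delta}<\rho$ and that $\mathcal S$ is not recoverable. By Th. 2(a), there are $f\in V_{\mathcal S}$ and $\theta\in\Gamma(\mathcal S)\setminus\mathcal S$ with $f(\theta)=\|f\|_\infty=1$. Let $\Phi$ be the right side of the inequality in (18). We show that $\Phi<1$, a contradiction.

Call two grid points *adjacent* if they differ in only one coordinate $d$, where they take consecutive values of $\mathcal S_d$. Distinct grid points have $\kappa<\rho$, and non-adjacent ones have $\kappa<\rho^2$. Let $n_+=\operatorname{card}P$ and $n_-=\operatorname{card}N$. Cancelling one term against $g_l$ gives

$$E_l\le(n_+-1)\rho^2.\tag{25}$$

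Thus $\Phi<1$ if $n_+=1$ or $n_-=0$. Assume from now on that $n_+\ge2$ and $n_-\ge1$.

*The size of the negative coefficients.* Let $M=\max_{l\in N}|c_l|$. Insert (17) with $x=\theta_l$ into the inequality $f(\theta_l)\ge-1$. The term of index $l$ in (17) vanishes, so

$$|c_l|\le1+\sum_{i\in P}\frac{G_{il}}{1-G_{il}}+\sum_{j\in N\setminus\{l\}}|c_j|\Big(\sum_{i\in P}G_{li}G_{ij}-G_{lj}\Big).\tag{26}$$

By (7), each bracket is at most $(n_+-1)\rho^2$. Hence

$$M\le\frac{1+n_+\rho/(1-\rho)}{1-(n_+-1)(n_--1)\rho^2},\tag{27}$$

where the denominator is at least $3/4$ because $n_++n_-\le k$.

If $k=3$, then $(n_+,n_-)=(2,1)$, and (25) and (27) give $\Phi<\frac{2\rho}{1+\rho}+\rho^2\frac{1+\rho}{1-\rho}=1$.

For $k\ge4$, we have $M\rho^2\le1/k$, with one possible exception:

- If $k\ge5$, (27) gives $M\le\frac73\cdot\frac43<\frac{16}5\le q^2/k$.
- If $k=4$ and $n_+=2$, (27) gives $M\le9/4=q^2/k$.
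- If $k=4$ and $(n_+,n_-)=(3,1)$, (26) gives $M\le1+\frac12+\frac12+\frac18<\frac94$, unless all three positive atoms are adjacent to the negative one. In this *special case*, $M\le5/2$.

*The bound on $\Phi$ for $k\ge4$.* If $n_+=2$, (25) now gives $\Phi<(n_++n_-)/k\le1$. Let $n_+\ge3$, and let $n'$ be the number of positive atoms not adjacent to $\theta$. Each of these has $E_{il}\le\rho^3$.

If $\theta_i$ is adjacent to $\theta$ along axis $d$, then $\theta_l[d]$ is not strictly between $\theta[d]$ and $\theta_i[d]$. So either $G_{il}=g_ig_l$ and $E_{il}=0$, or $g_l=g_iG_{il}$ and $E_{il}=g_l$. The second alternative occurs at most once per axis and forces $\theta_l[d]\ne\theta[d]$. If it occurs $t$ times, then $g_l\le\rho^t$, so $(t-1)g_l\le\rho^2$. Therefore $E_l\le\rho^2+n'\rho^3$, and

$$\Phi<\frac{n_+-n'}k+n_-M\rho^2+n'\Big(\frac1{q^2+1}+n_-M\rho^3\Big).\tag{28}$$

Outside the special case, the last bracket is at most $\frac2{qk}+\frac{q-2}{qk}=\frac1k$, because $n_-\le q-2$. Again $\Phi<(n_++n_-)/k\le1$.

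In the special case $n'\ge1$, because two distinct grid points have at most two common neighbors. With $M$ replaced by $5/2$, the right side of (28) decreases with $n'$. Hence $\Phi<\frac12+\frac5{18}+\frac1{10}+\frac5{54}<1$.

**(iii)** If $\sigma_1>2\log(k-1)$, then (14) holds. The lower bound comes from (15).

**(iv)** The first inequality follows from a star with $\bar k$ points, and the second from $\Delta\le\sigma_\infty$. For the third, assume $\sigma_\infty\ge R=\log(10\bar k)$, and set

$$\eta=2e^{-R/2}<1,\qquad\varepsilon=\min\Big\{(k-1)e^{-R},\ \Big(1+\frac2{e^R-1}\Big)^D-1\Big\}.$$

The sum of $e^{-R\|n\|_1}$ over at most $k-1$ distinct nonzero points $n\in\mathbb Z^D$ is at most $\varepsilon$.

We use the standard device of rounding to a randomly shifted lattice. Fix $x\in\mathbb R^D$, draw $\xi$ uniformly in $[0,1)^D$, and let $n_j=\lfloor(\theta_j-x)/R+\xi\rfloor$ coordinatewise. The separation makes the $n_j$ distinct. Each coordinate is rounded independently and without bias to one of its neighboring integers. Since $e^{-R|\cdot|}$ is convex between consecutive integers,

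$$\kappa(x,\theta_j)\le\mathbb E\,e^{-R\|n_j\|_1}.\tag{29}$$

For $x=\theta_i$ we have $n_i=0$, so $\sum_{j\ne i}G_{ij}\le\varepsilon$. A Neumann series, as in [4], gives $\|\mathbf G^{-1}\|_{1\to1}\le1/(1-\varepsilon)$.

For $1/2\le\tau\le1$, convexity also gives

$$e^{-R\tau}\le2(1-\tau)e^{-R/2}+(2\tau-1)e^{-R}\le(1-\tau)\eta+\tau e^{-R}.$$

A coordinate of modulus at least $1$ is never rounded to $0$. Hence, if $\|\theta_j-x\|_\infty\ge R/2$, (29) remains true when the integrand is replaced by $\eta$ on the event $n_j=0$.

Take $x=\theta\notin\mathcal S$, and let $\theta_1$ be nearest to $\theta$ in sup norm. All other support points are at distance at least $R/2$ from $\theta$. Writing $g_j=\kappa(\theta,\theta_j)$, we get $\sum_{j\ne1}g_j\le\eta+\varepsilon$.

The vector $h=\mathbf g_\theta-g_1\mathbf G\mathbf e_1$ has $h_1=0$, and (7) gives $0\le h_j\le(1-g_1^2)g_j$. Thus

$$\Lambda_{\mathcal S}(\theta)\le g_1+(1-g_1^2)\,\frac{\eta+\varepsilon}{1-\varepsilon},$$

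which is less than $1$ provided $2\eta+3\varepsilon\le1$. If $\bar k=3$, then $2\eta<0.74$ and $3\varepsilon\le0.2$. If $\bar k\ge4$, then $2\eta<0.64$ and $\varepsilon\le\max(1/10,\,e^{4/39}-1)<0.11$. The condition holds in both cases. $\square$

### A.4. Other proofs

*Proof of Cor. 1.* For each $\ell$, take the Cartesian product of the clusters containing the coordinates of $\theta_\ell$. Let $\mathcal C$ be the union of these products. Then $\mathcal S\subset\mathcal C\subset\Gamma(\mathcal S)=\Gamma(\mathcal C)$ and $\operatorname{card}\mathcal C\le\min(k^D,kn^D)$. A grid point within sup-norm distance $R_D$ of $\mathcal C$ belongs to $\mathcal C$, so $\mathcal C$ is recoverable by Th. 2. OMP therefore stops within $\operatorname{card}\mathcal C$ iterations. By linear independence, its nonzero coefficients are those of (1). $\square$

*Proof of Cor. 2.* A volume comparison shows that at most $(2n+3)^D$ support points lie at a distance in $[n\sigma,(n+1)\sigma)$ from a given one. This gives (14). In the exponential case, use $2n+3\le5^n$ and $5^De^{-2D}<1/2$ for $D\ge2$. $\square$
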